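# Adaptive Importance Sampling on Finite Markov Chains: Exact Rates, and Doubly Exponential Convergence for Rational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected score of a transient Markov chain can be estimated by simulating from successive approximations to the zero-variance chain. When the state space is finite, the model for the expected score is exact and the number $r$ of replications is large, the error after $m$ iterations is known to be $O(e^{-\theta m})$ almost surely, for an unspecified $\theta>0$. We show that if the transition probabilities and scores are rational, the same algorithm has error $o(\exp(-e^{\theta m}))$ almost surely for all large $r$ in an arithmetic progression. For arbitrary real data and any $r$, with a linear least squares fit truncated strictly below the solution, we show that exponential convergence has an exact rate whenever it occurs. For an irreducible chain this rate is the top Lyapunov exponent of a random matrix product, unless the solution is hit exactly. Examples show the limits of these results.

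*AMS subject classification.* 65C05, 60J10, 37H15.

*Key words and phrases.* Adaptive Monte Carlo, zero-variance sampling, Lyapunov exponent, doubly exponential convergence.

## 1. Introduction and motivation

Shielding and dosage calculations follow simulated particles from a source until they are absorbed or escape. Each history is a path of a transient Markov chain, and the quantity of interest is the mean of a score collected along the path. One importance sampling distribution gives this mean with no error, but it depends on the mean itself. An adaptive method substitutes the current estimate, simulates, refits and repeats.

Sequential schemes of this kind go back to Halton (1962). Booth (1985) observed exponential convergence in transport problems, and Kollman (1993) proved it when histories are started from every state. Kollman, Baggerly, Cox and Picard (1999) treated finite chains whose mean score obeys a linear model. Their theorem gives constants $R$ and $\theta>0$ such that, with $r\ge R$ replications per design point, the error after $m$ iterations is almost surely $o(e^{-\theta m})$. They expected the constant produced by their proof to be far from the truth.

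Later work has widened the class of problems. Baggerly, Cox and Picard (2000) allowed general state spaces. Desai and Glynn (2001) discussed an eigenvalue version and the connection with Markov chain theory, and Kong and Spanier (2011) proved geometric convergence for radiative transport. Meester (2018) covered most of the discrete-time expectations for which Awad, Glynn and Rubinstein (2013) found Markov zero-variance measures, and allowed any Lipschitz fitting rule. The conclusion in this line of work is an exponential upper bound. To our knowledge, the actual almost sure rate has not been identified, and no faster order has been proved for the algorithm.

This paper addresses both points for finite chains and exact models, without changing the algorithm.

1. If the transition probabilities and scores are rational, the error is almost surely $o(\exp(-e^{\theta m}))$ for all large multiples $r$ of a fixed integer. The test problems of Kollman et al. (1999) have rational data.
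2. For real data, a linear least squares fit truncated strictly below the solution, and any $r\ge1$, exponential convergence has an exact rate whenever it occurs. For an irreducible chain, barring an exact hit of the solution, the rate is a Lyapunov exponent $\gamma_r$. The condition $\gamma_r<0$ then decides which values of $r$ give exponential convergence from nearby starting points.

The first result has a simple cause. The derivative of one iteration at the solution is an average of random terms with mean zero. For rational data such an average equals zero with positive probability, and each time this happens the error is squared.

The second result uses ideas from the theory of random matrix products. Lemma 4 is a variant of the perturbation theorem of Ruelle (1979), and our nonrandom invariant subspaces follow Furstenberg and Kifer (1983). We prove the versions we need because our matrices may be singular. Duarte, Durães, Graxinha and Klein (2025) study the effect of vanishing products on Lyapunov exponents. Gissler (2026) couples a different adaptive algorithm to a limiting process, much as we do in Lemma 2.

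Section 2 describes the algorithm and its linearization. Section 3 states and proves the theorem, followed by two propositions that limit how fast convergence can be. Section 4 gives examples, and Section 5 discusses what remains open.

## 2. Description of the method

The chain moves on $\{1,\dots,d,\Delta\}$, where $\Delta$ is absorbing. Its transition probabilities are $p_{ij}$, and their restriction $P$ to $\{1,\dots,d\}$ satisfies $P^n\to0$. A move from $i$ to $j$ scores $s_{ij}\ge0$. Let $\mu_i$ be the expected total score from state $i$.

We require $s_{i\Delta}>0$ whenever $p_{i\Delta}>0$, and we suppose that a number $\delta>0$ with $\mu_i\ge\delta$ for all $i$ is known. As in Kollman et al. (1999), both can be arranged by adding a constant to the terminal scores.

Vectors in $\mathbb R^d$ are given the value $0$ at $\Delta$. Norms are Euclidean or the corresponding operator norms, and $u_i$ is the $i$th coordinate vector.

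### 2.1. Importance sampling and its error

For $h\in(0,\infty)^d$, put
$$
(Th)_i=\sum_{j}p_{ij}(s_{ij}+h_j),\qquad q_{ij}(h)=\frac{p_{ij}(s_{ij}+h_j)}{(Th)_i},
$$
where $j$ may equal $\Delta$. Then $T\mu=\mu$ and $Th-\mu=P(h-\mu)$.

A *history* is a sequence $x=(x_0,\dots,x_\tau)$ that first reaches $\Delta$ at time $\tau\ge1$ and uses only moves with $p_{ij}>0$. Under the kernel $Q(h)=(q_{ij}(h))$, every history from the starting state has positive probability, and $\tau$ has a geometrically bounded tail. We write $E_{h,i}$ for expectation under $Q(h)$ from state $i$. The likelihood ratios and the weighted score are
$$
L_n(h,x)=\prod_{k=1}^n\frac{(Th)_{x_{k-1}}}{s_{x_{k-1}x_k}+h_{x_k}},\qquad Y(h,x)=\sum_{n=1}^{\tau}s_{x_{n-1}x_n}L_n(h,x).
$$

Since $L_{n+1}(s_{x_nx_{n+1}}+h_{x_{n+1}})=L_n(Th)_{x_n}$, the usual telescoping argument gives
$$
Y(h,x)=h_{x_0}+\sum_{n<\tau}L_n(h,x)(Th-h)_{x_n}.
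$$
Define the row vectors
$$
g(h,x)=\sum_{n=0}^{\tau-1}L_n(h,x)u_{x_n}^T,\qquad \xi(h,x)=u_{x_0}^T-g(h,x)(I-P).
$$
Because $Th-h=-(I-P)(h-\mu)$, we obtain
$$
Y(h,x)-\mu_{x_0}=\xi(h,x)(h-\mu). \tag{1}
$$
Changing the measure in each term of $g$ gives
$$
E_{h,i}\,g(h,x)=u_i^T(I-P)^{-1},\qquad E_{h,i}\,\xi(h,x)=0. \tag{2}
$$
Thus $Y(h,\cdot)$ is unbiased, and $Y(\mu,x)=\mu_{x_0}$ for every history. For $n<\tau$ we also have $L_n(\mu,x)\le\mu_{x_0}/\mu_{x_n}$, so $\xi(\mu,\cdot)$ has finite variance under $Q(\mu)$.

### 2.2. The adaptive algorithm

Fix a design $D=(i_1,\dots,i_{n_D})$ and let $\mu_D=(\mu_{i_1},\dots,\mu_{i_{n_D}})^T$. A *batch* $\omega$ consists of $r$ histories from each design point. Its total number of transitions is denoted by $|\omega|$.

Start from a fixed vector $\hat\mu^{(0)}\in[\delta,\infty)^d$. Iteration $m\ge1$ has three steps.

1. Simulate a batch $\omega_m$ of independent histories under $Q(\hat\mu^{(m-1)})$.
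2. Average the weighted scores at each design point, obtaining $\bar y\in[0,\infty)^{n_D}$.
3. Set $\hat\mu^{(m)}=\Psi(\bar y)$, where $\Psi$ is the fitting rule.

In Kollman et al. (1999), $\mu=X\beta$ for a known matrix $X$ whose design rows form a matrix $X_D$ of full column rank. The rule is truncated least squares:
$$
\Psi(y)=\max(By,\delta),\qquad B=X(X_D^TX_D)^{-1}X_D^T, \tag{3}
$$
with the maximum taken in each coordinate. Note that $B\mu_D=\mu$. We denote the columns of $B$ by $b_j$.

### 2.3. The linearization

Let $e_m=\hat\mu^{(m)}-\mu$. Let $\Xi(h,\omega)$ be the $n_D\times d$ matrix whose $j$th row is the average of $\xi(h,x)$ over the histories in $\omega$ belonging to design point $j$. If the current error is $e$, then by (1) the vector $\bar y-\mu_D$ equals
$$
Z(e,\omega)=\Xi(\mu+e,\omega)e.
$$
Its derivative at $e=0$ is $\Xi(\omega):=\Xi(\mu,\omega)$.

Let $U=\{e:\|e\|\le\delta/2\}$. Each weighted score is a sum of at most $\tau$ products, whose factors come from a finite list of functions smooth on $U$. Hence there is a constant $C_0\ge1$ such that
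$$
\|DZ(e,\omega)\|\le C_0^{|\omega|},\qquad\|D^2Z(e,\omega)\|\le C_0^{|\omega|}\qquad(e\in U). \tag{4}
$$

Let $\omega_1^*,\omega_2^*,\dots$ be independent batches simulated under $Q(\mu)$, and define
$$
\pi_r=\Pr\{\Xi(\omega_1^*)=0\}.
$$
For the rule (3), put $A(\omega)=B\,\Xi(\omega)$ and $A_m=A(\omega_m^*)$. The top Lyapunov exponent of these matrices is
$$
\gamma_r=\lim_{m\to\infty}\frac1mE\log\|A_m\cdots A_1\|\in[-\infty,\infty).
$$
Here and below $\log0=-\infty$. Finally, let $\kappa$ be the spectral radius of the matrix with entries
$$
S_{jk}=E_{\mu,i_j}\big[(\xi(\mu,x)b_k)^2\big],\qquad 1\le j,k\le n_D.
$$
It does not depend on $r$.

## 3. Proof of the convergence rates

We collect the assumptions.

**Assumption 1.** $P^n\to0$, all scores are nonnegative, and $s_{i\Delta}>0$ whenever $p_{i\Delta}>0$.

**Assumption 2.** $\mu_i\ge\delta>0$ for every $i$.

**Assumption 3.** The rule $\Psi$ is measurable, takes values in $[\delta,\infty)^d$, and satisfies $\|\Psi(y)-\mu\|\le K\|y-\mu_D\|$ for some constant $K>0$.

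Assumption 3 holds for (3) whenever the linear model is exact. It also admits the Lipschitz rules of Meester (2018). For the exact rate we use a more specific form.

**Assumption 3′.** $\mu=X\beta$, the rule is (3), and $\mu_i>\delta$ for every $i$.

The strict inequality can always be obtained by lowering $\delta$. Define the events
$$
\mathcal E=\Big\{\limsup_{m\to\infty}m^{-1}\log\|e_m\|<0\Big\},\qquad\mathcal T=\{e_m=0\text{ for some }m\}.
$$
The first is exponential convergence and the second is an exact hit. Once the error is zero it stays zero.

**Theorem.** *Under Assumptions 1–3 there is an $R$ such that $\Pr(\mathcal E)=1$ for every $r\ge R$ and every initial estimate. Moreover, the following hold.*

**(a)** *For any $r$ with $\pi_r>0$, almost surely on $\mathcal E$,*
$$
\exp\big(e^{\theta m}\big)\,\|\hat\mu^{(m)}-\mu\|\to0\qquad\text{for every }0<\theta<\pi_r\log2. \tag{5}
$$
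*If all $p_{ij}$ and $s_{ij}$ are rational, there is a positive integer $r_0$ such that $\pi_r>0$ for every multiple $r$ of $r_0$. For such multiples with $r\ge R$, (5) holds with probability 1.*

**(b)** *Suppose Assumption 3′ holds and $r\ge1$. There is a nonrandom set $\Gamma_r\subset[-\infty,\infty)$ of at most $d+1$ numbers, with largest element $\gamma_r$, such that almost surely on $\mathcal E$,*
$$
\lim_{m\to\infty}m^{-1}\log\|\hat\mu^{(m)}-\mu\|\quad\text{exists and belongs to }\Gamma_r.
$$
*If $P$ is irreducible, the limit equals $\gamma_r$ almost surely on $\mathcal E\setminus\mathcal T$.*

**(c)** *Suppose Assumption 3′ holds and $r\ge1$. Then $\gamma_r\le\frac12\log(\kappa/r)$. If $\gamma_r<0$, then $\Pr(\mathcal E)\to1$ as $\hat\mu^{(0)}\to\mu$. If $\gamma_r\ge0$ and $P$ is irreducible, then $\Pr(\mathcal E\setminus\mathcal T)=0$ for every initial estimate.*

The opening sentence is essentially the known theorem, and parts (a)–(c) are the new assertions. We need five lemmas. The first gives a short proof of the opening sentence, using Dini's theorem as Kollman et al. (1999) do. The letter $C$ denotes constants that may depend on the problem and on $r$, but not on the iteration, the batch or the estimate.

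**Lemma 1.** *There is an $R$ such that, for $r\ge R$,*
$$
E\big[\|e_m\|\mid\hat\mu^{(m-1)}\big]\le\tfrac12\|e_{m-1}\|.
$$

*Proof.* Let $H=4K\sum_j\mu_{i_j}$. The averages $\bar y_j$ are nonnegative and unbiased, so $E|\bar y_j-\mu_{i_j}|\le2\mu_{i_j}$. The conditional expectation is therefore at most $H/2$, which settles the case $\|e_{m-1}\|\ge H$.

Otherwise $h=\hat\mu^{(m-1)}$ lies in the compact set $\mathcal H=\{h\in[\delta,\infty)^d:\|h-\mu\|\le H\}$. The conditional expectation is at most $K\|e_{m-1}\|\,E_h\|\Xi(h,\omega)\|$. It suffices to show that the last factor tends to zero as $r\to\infty$, uniformly on $\mathcal H$.

Fix a starting state $i$ and a coordinate $g_k$ of $g$. By (2), $E_{h,i}[g_k;\tau>N]$ is a constant minus a finite sum of continuous functions of $h$. It decreases to zero as $N\to\infty$, uniformly on $\mathcal H$ by Dini's theorem. On $\{\tau\le N\}$, $g_k$ is bounded by a constant $c_N$, uniformly on $\mathcal H$. Thus an average of $r$ copies of $g_k$ has mean absolute deviation at most
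$$
c_Nr^{-1/2}+2E_{h,i}[g_k;\tau>N].
$$
Let $r\to\infty$ and then $N\to\infty$. Each row of $\Xi(h,\omega)$ is a centered average of $g$ multiplied by $-(I-P)$, so the claim follows. □

**Lemma 2.** *The batches $\omega_m$ and $\omega_m^*$ can be constructed on one space, adapted to a filtration $(\mathcal F_m)$, so that $\omega_m^*$ is independent of $\mathcal F_{m-1}$ and*
$$
\Pr\{\omega_m\ne\omega_m^*\mid\mathcal F_{m-1}\}\le C\|e_{m-1}\|. \tag{6}
$$
*Almost surely $|\omega_m^*|=o(m)$. Almost surely on $\mathcal E$, $\omega_m=\omega_m^*$ for all large $m$.*

*Proof.* For $e\in U$, corresponding rows of $Q(\mu+e)$ and $Q(\mu)$ differ by at most $C\|e\|$ in total variation. Couple each pair of histories maximally at every step until they separate, using fresh randomness at each iteration. The probability of any separation is at most $C\|e\|E|\omega_1^*|$. For $e\notin U$, (6) holds after enlarging $C$.

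The variables $|\omega_m^*|$ are identically distributed and integrable, so $|\omega_m^*|=o(m)$. On $\mathcal E$ the right side of (6) is summable, and the conditional Borel–Cantelli lemma gives the last assertion. □

We use this construction from now on.

**Lemma 3.** *If all $p_{ij}$ and $s_{ij}$ are rational, then $\pi_r>0$ for every multiple $r$ of some positive integer $r_0$.*

*Proof.* The vector $\mu$ solves a nonsingular rational linear system, so it is rational. Hence so is every $\xi(\mu,x)$. Fix a design point, and let $\mathcal S$ be the set of values of $\xi(\mu,x)$ over histories from that point. Each value has positive probability, and the mean is zero by (2).

We claim that $0$ lies in the convex hull of $\mathcal S$. Otherwise some nonzero linear functional on the span of $\mathcal S$ is nonnegative on $\mathcal S$. Having mean zero, it vanishes on $\mathcal S$ and therefore on the span, a contradiction.

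There are thus histories $x^1,\dots,x^N$ and weights with
$$
c_k\ge0,\qquad\sum_kc_k=1,\qquad\sum_kc_k\,\xi(\mu,x^k)=0.
$$
These conditions define a nonempty polytope with rational coefficients, so the weights may be taken rational. Do this at every design point, and let $r_0$ be a common denominator of all the weights. If $r_0$ divides $r$, take $rc_k$ copies of $x^k$ at each design point. The resulting batch has positive probability and satisfies $\Xi(\omega)=0$. □

For the next lemma, let $A_1,A_2,\dots$ be any independent, identically distributed linear maps of a Euclidean space with $E\log^+\|A_1\|<\infty$. Let $\gamma$ be their top exponent and put $M_n=A_n\cdots A_1$. We use the following facts, which do not require invertibility [Furstenberg and Kesten (1960), Oseledets (1968), Ruelle (1979)].

Almost surely, $n^{-1}\log\|M_n\|\to\gamma$. Also $(M_n^TM_n)^{1/2n}$ converges to a matrix whose eigenvalues and multiplicities are nonrandom, the largest eigenvalue being $e^\gamma$. If $\gamma>-\infty$, let $V$ be the orthogonal complement of the top eigenspace. Then $n^{-1}\log\|M_nv\|\to\gamma$ for $v\notin V$. For $v\in V$, the upper limit is at most a nonrandom $\gamma'<\gamma$.

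Write $V_k$ for the corresponding subspace for $A_{k+1},A_{k+2},\dots$. The growth characterization shows that $A_kV_{k-1}\subset V_k$. Fix $c>0$, and call $(v_m)_{m\ge0}$ an *$\eta$-orbit* if
$$
\|v_m-A_mv_{m-1}\|\le\eta e^{-cm}\|v_{m-1}\|\qquad(m\ge1).
$$

**Lemma 4.** *The following hold almost surely, with finite random constants that depend only on the sequence $(A_m)$ and on $c$ and $\lambda$.*

(i) *For each real $\lambda>\gamma$, every 1-orbit satisfies $\|v_m\|\le K_\lambda e^{\lambda m}\|v_0\|$.*

(ii) *Suppose $\gamma>-\infty$. Then $m^{-1}\log\operatorname{dist}(M_mv,V_m)\to\gamma$ for $v\notin V$. There is also a $K'$ such that, for $0<\eta\le1$, every $\eta$-orbit with $\operatorname{dist}(v_0,V)>K'\eta\|v_0\|$ satisfies $m^{-1}\log\|v_m\|\to\gamma$.*

*Proof.* Define
$$
|v|_k=\sup_{n\ge0}e^{-\lambda n}\|A_{k+n}\cdots A_{k+1}v\|,\qquad N_k=\sup_{\|v\|=1}|v|_k\in[1,\infty).
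$$
We have $N_{k-1}\le\max(1,e^{-\lambda}\|A_k\|)N_k$. The stationary sequence $\log N_{k-1}-\log N_k$ therefore has integrable positive part. By the ergodic theorem, $k^{-1}(\log N_0-\log N_k)$ converges almost surely in $[-\infty,\infty)$. By stationarity it tends to zero in probability. Hence $N_k=e^{o(k)}$ almost surely.

Now $\|v\|\le|v|_k\le N_k\|v\|$ and $|A_kv|_k\le e^\lambda|v|_{k-1}$. A 1-orbit thus satisfies $|v_m|_m\le(e^\lambda+N_me^{-cm})|v_{m-1}|_{m-1}$. This proves (i), with
$$
K_\lambda=N_0\prod_{m\ge1}\big(1+e^{-\lambda-cm}N_m\big).
$$

For (ii), choose $\gamma'<\lambda'<\gamma<\lambda$. Let $N'_k$ be the larger of 1 and
$$
\sup_{n\ge0}e^{-\lambda'n}\big\|A_{k+n}\cdots A_{k+1}|_{V_k}\big\|.
$$
The argument just given shows that $N'_k=e^{o(k)}$. Let $\Pi_k$ be the orthogonal projection onto $V_k^\perp$. For unit $v\in V^\perp$, Jensen's inequality gives
$$
\|M_nv\|^{1/n}\ge v^T(M_n^TM_n)^{1/2n}v\to e^\gamma,
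$$
uniformly in $v$. Splitting $M_nv$ along $V_n^\perp\oplus V_n$, we get
$$
e^{2\gamma n-o(n)}\le\|M_{2n}v\|\le N_ne^{\lambda n}\|\Pi_nM_nv\|+N_n'e^{\lambda'n}\|M_n\|.
$$
The last term is negligible compared with the left side. Letting $\lambda\downarrow\gamma$, we find that all singular values of
$$
a_n=\Pi_nM_n:V^\perp\to V_n^\perp
$$
are $e^{\gamma n+o(n)}$. Since $\Pi_nM_nv=a_n\Pi_0v$, the first assertion follows.

We have $\Pi_nA_n=\Pi_nA_n\Pi_{n-1}$, so $a_n=\Pi_nA_na_{n-1}$. As $a_n$ is injective for large $n$, it is injective for all $n$, and it is bijective because the dimensions agree. For an $\eta$-orbit, these identities give
$$
a_m^{-1}\Pi_mv_m=\Pi_0v_0+\sum_{k=1}^ma_k^{-1}\Pi_k(v_k-A_kv_{k-1}).
$$
Apply (i) with $\lambda=\gamma+c/2$. The sum has norm at most $K'\eta\|v_0\|$, where
$$
K'=K_\lambda\sum_{k\ge1}\|a_k^{-1}\|\,e^{-ck+\lambda(k-1)}<\infty.
$$
Therefore
$$
\|v_m\|\ge\|a_m^{-1}\|^{-1}\big(\operatorname{dist}(v_0,V)-K'\eta\|v_0\|\big).
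$$
This is the required lower bound, and (i) supplies the upper bound. □

We return to the algorithm, under Assumption 3′. Put $F(e,\omega)=BZ(e,\omega)$, which is the new error before truncation. Call a subspace $W$ *invariant* if $A(\omega)W\subset W$ for every batch $\omega$. The last lemma shows that such a subspace is also preserved by the nonlinear map.

**Lemma 5.** *Let $W$ be invariant and let $v\in W\cap U$. If $b_j\notin W$, then $Q(\mu+v)$ and $Q(\mu)$ have the same rows at $i_j$ and at all states reachable from it. Consequently $F(v,\omega)\in W$ for every batch.*

*Proof.* Replacing a history $x'$ by $x$ at design point $j$ changes $A(\omega)v$ by
$$
r^{-1}\big[(\xi(\mu,x)-\xi(\mu,x'))v\big]\,b_j,
$$
and this vector lies in $W$. If $b_j\notin W$, then $\xi(\mu,x)v$ is the same for all histories from $i_j$. By (2) it is zero.

With $L_n=L_n(\mu,x)$, we can write
$$
\xi(\mu,x)v=\sum_{n<\tau}\big[L_n(Pv)_{x_n}-L_{n+1}v_{x_{n+1}}\big].
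$$
Under $Q(\mu)$ the summands are bounded martingale differences, and $E\tau<\infty$. The second moment of the sum is the expected sum of their squares, so every summand vanishes. For each reachable state $k$ and each $l$ with $p_{kl}>0$, including $l=\Delta$, this says that
$$
s_{kl}+\mu_l+v_l=\Big(1+\frac{(Pv)_k}{\mu_k}\Big)(s_{kl}+\mu_l).
$$
The factor does not depend on $l$, so row $k$ of the two kernels is the same.

It follows that $Y(\mu+v,x)=Y(\mu,x)=\mu_{i_j}$ for histories from $i_j$, so $Z_j(v,\omega)=0$. Thus every nonzero term of $F(v,\omega)=\sum_jZ_j(v,\omega)b_j$ lies in $W$. □

**Proof of the Theorem.** For $r\ge R$, Lemma 1 gives $E\|e_m\|\le2^{-m}\|e_0\|$. Hence $\sum_m(3/2)^m\|e_m\|<\infty$ almost surely, and $\Pr(\mathcal E)=1$.

*Part (a).* The conclusion is trivial on $\mathcal T$, so we work on $\mathcal E\setminus\mathcal T$. Let $I_m$ be the indicator of $\{\Xi(\omega_m^*)=0\}$. By Lemma 2, Assumption 3, (4) and Taylor's formula, for all large $m$,
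$$
\|e_m\|\le KC_0^{|\omega_m^*|}\,\|e_{m-1}\|^{1+I_m}.
$$
Put $\ell_m=-\log\|e_m\|$. On $\mathcal E$ we have $\liminf\ell_m/m>0$, while $|\omega_m^*|=o(m)$. Thus
$$
\ell_m\ge(1+I_m-o(1))\,\ell_{m-1}.
$$
The $I_m$ are independent with mean $\pi_r$. Taking logarithms and applying the strong law gives
$$
\liminf_{m\to\infty}m^{-1}\log\ell_m\ge\pi_r\log2,
$$
which implies (5). Lemma 3 completes part (a).

*Part (b).* We first construct $\Gamma_r$. For an invariant subspace $W$, let $\gamma(W)$ be the top exponent of the restricted maps, with $\gamma(\{0\})=-\infty$. Set $W_0=\mathbb R^d$. If $\gamma(W_l)>-\infty$, let $V\subsetneq W_l$ be the random subspace associated with the restriction to $W_l$, and define
$$
W_{l+1}=\{v\in W_l:\Pr(v\in V)=1\}.
$$
This is a nonrandom subspace, almost surely contained in $V$. It is therefore a proper subspace of $W_l$.

It is also invariant. If $v\in W_{l+1}$, then $A_1v\in V_1$ almost surely. The subspace $V_1$ is independent of $\omega_1^*$ and has the law of $V$, and every batch has positive probability. So $A(\omega)v\in W_{l+1}$ for every $\omega$.

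Since $W_{l+1}\subset V$, we have $\gamma(W_{l+1})<\gamma(W_l)$. The construction stops at an index $L\le d$ with $\gamma(W_L)=-\infty$. Put $\Gamma_r=\{\gamma(W_0),\dots,\gamma(W_L)\}$.

Fix a rational $c>0$ and an index $l$. It suffices to show that the limit is $\gamma(W_l)$ almost surely on the following event: $\limsup m^{-1}\log\|e_m\|<-c$, and $l$ is the largest index for which $e_m\in W_l$ for all large $m$. These countably many events cover $\mathcal E$.

Since $\mu_i>\delta$, truncation is eventually inactive on this event. By Lemma 2, for all large $m$,
$$
e_m=F(e_{m-1},\omega_m^*),\qquad\|B\|\,C_0^{|\omega_m^*|}\|e_{m-1}\|\le e^{-cm}. \tag{7}
$$
By (4), for large $k$ the sequence $(e_{k+m})_{m\ge0}$ is a 1-orbit in $W_l$ for the maps $(A_{k+m})_{m\ge1}$. Lemma 4(i) gives
$$
\limsup m^{-1}\log\|e_m\|\le\gamma(W_l).
$$
This finishes the case $l=L$.

Suppose $l<L$. Let $\Pi$ be the orthogonal projection of $\mathbb R^d$ onto $\bar W=W_l\cap W_{l+1}^\perp$, and let $\bar A_m=\Pi A_m|_{\bar W}$. If $e\in W_l\cap U$, then $e-\Pi e\in W_{l+1}\cap U$, so Lemma 5 gives $\Pi F(e-\Pi e,\omega)=0$. Integrating $DF$ along the segment from $e-\Pi e$ to $e$ and using (4), we obtain
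$$
\|\Pi F(e,\omega)-\Pi A(\omega)\Pi e\|\le\|B\|\,C_0^{|\omega|}\,\|e\|\,\|\Pi e\|.
$$
By (7), for all large $k$,
$$
(\Pi e_{k+m})_{m\ge0}\ \text{ is an }e^{-ck}\text{-orbit for }(\bar A_{k+m})_{m\ge1}. \tag{8}
$$
In particular $\Pi e_k\ne0$ for large $k$. Otherwise the orbit would stay at zero and $e_m$ would eventually lie in $W_{l+1}$.

For $v\in\bar W$, the inclusion $W_{l+1}\subset V_m$ gives
$$
\|\bar A_m\cdots\bar A_1v\|=\operatorname{dist}(M_mv,W_{l+1})\ge\operatorname{dist}(M_mv,V_m).
$$
By Lemma 4(ii), this grows at rate $\gamma(W_l)$ whenever $v\notin V$. For each nonzero $v\in\bar W$ that event has positive probability, by the definition of $W_{l+1}$. So the maps $\bar A_m$ have top exponent $\gamma(W_l)$. If $\bar V$ and $\bar K'$ are their subspace and constant from Lemma 4, then $\Pr(v\notin\bar V)>0$ for every nonzero $v\in\bar W$.

Consider the sets
$$
\big\{v\in\bar W:\|v\|=1,\ \Pr\{\operatorname{dist}(v,\bar V)>\bar K'\eta\}>\eta\big\}.
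$$
They are open in the unit sphere by Fatou's lemma. They increase as $\eta\downarrow0$ and cover the sphere. By compactness, one of them is the whole sphere. Fix such an $\eta\in(0,1)$.

Let $\bar V_k$ and $\bar K'_k$ be defined from $\bar A_{k+1},\bar A_{k+2},\dots$. They are independent of $\mathcal F_k$. Hence the event
$$
G_k=\{\Pi e_k=0\}\cup\big\{\operatorname{dist}(\Pi e_k,\bar V_k)>\bar K'_k\eta\|\Pi e_k\|\big\}
$$
satisfies $\Pr(G_k\mid\mathcal F_k)\ge\eta$. For $m\ge N$ it follows that $\Pr(\bigcup_{k\ge N}G_k\mid\mathcal F_m)\ge\eta$. By Lévy's zero–one law this union has probability 1. Thus almost surely infinitely many $G_k$ occur.

On the event under consideration, choose such a $k$ so large that (8) holds, $\Pi e_k\neq0$ and $e^{-ck}\le\eta$. Lemma 4(ii) gives $m^{-1}\log\|\Pi e_m\|\to\gamma(W_l)$. Since $\|e_m\|\ge\|\Pi e_m\|$, the limit is proved.

Now let $P$ be irreducible. If $L=0$, the limit is $\gamma_r=-\infty$. If $L\ge1$, some $b_j$ lies outside $W_1$, for otherwise every $A(\omega)$ would map $\mathbb R^d$ into $W_1$, forcing $\gamma(W_1)=\gamma(W_0)$. By Lemma 5 and irreducibility, $Q(\mu+v)=Q(\mu)$ for every $v\in W_1\cap U$. An error in $W_1\cap U$ is therefore followed by an exact hit. On $\mathcal E\setminus\mathcal T$ we must have $l=0$, and the limit is $\gamma_r$.

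*Part (c).* Fix $v\in\mathbb R^d$ and put $z_m=\Xi(\omega_m^*)M_{m-1}v$, so that $M_mv=Bz_m$. Given the past, the coordinates of $z_m$ are independent and centered. They are therefore uncorrelated, and
$$
Ez_{m+1,j}^2=r^{-1}\sum_kS_{jk}\,Ez_{m,k}^2.
$$
Hence $\limsup m^{-1}\log E\|M_m\|^2\le\log(\kappa/r)$. Jensen's inequality gives the bound on $\gamma_r$.

Suppose $\gamma_r<0$, and choose $c>0$ with $\gamma_r<-2c$. Let $K_*$ be the constant of Lemma 4(i) for $\lambda=-2c$, and let
$$
J=\sup_{m\ge1}\|B\|\,C_0^{|\omega_m^*|}e^{-cm}.
$$
Both are almost surely finite, and their laws do not depend on the initial estimate. Let $\varepsilon=\|e_0\|>0$ be so small that $\sqrt\varepsilon<\min\{1,\delta/2,\min_i(\mu_i-\delta)\}$, and put
$$
\sigma=\inf\{m:\|e_m\|>\sqrt\varepsilon\,e^{-2cm}\}.
$$
By (6), the probability that $\omega_m\ne\omega_m^*$ for some $m\le\sigma$ is $O(\sqrt\varepsilon)$.

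Suppose there is no such $m$, that $Je^{2c}\sqrt\varepsilon\le1$ and $K_*\sqrt\varepsilon\le1$, and that $\sigma<\infty$. Truncation is inactive before time $\sigma$. By (4), the vectors
$$
e_0,\ \dots,\ e_{\sigma-1},\ F(e_{\sigma-1},\omega_\sigma^*)
$$
form the beginning of a 1-orbit, which we continue by the linear recursion. Truncation cannot increase the error, so
$$
\|e_\sigma\|\le K_*\varepsilon e^{-2c\sigma}\le\sqrt\varepsilon\,e^{-2c\sigma}.
$$
This contradicts the definition of $\sigma$. Therefore
$$
\Pr(\mathcal E^c)\le\Pr(\sigma<\infty)\le O(\sqrt\varepsilon)+\Pr\{Je^{2c}\sqrt\varepsilon>1\}+\Pr\{K_*\sqrt\varepsilon>1\},
$$
which tends to zero with $\varepsilon$.

The last assertion follows from (b), because the limit is negative on $\mathcal E$. □

We end the section with two converses. The first shows that, for fully rational input, the order in (5) cannot be exceeded except by an exact hit.

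**Proposition 1.** *Suppose Assumptions 1, 2 and 3′ hold, and that the $p_{ij}$, the $s_{ij}$, $X$, $\delta$ and $\hat\mu^{(0)}$ are rational. For each $r$ there is a finite constant $\Theta$ such that, almost surely on $\mathcal E\setminus\mathcal T$,*
$$
\limsup_{m\to\infty}m^{-1}\log\log(1/\|e_m\|)\le\Theta.
$$

*Proof.* Every iterate is rational. Write $\hat\mu^{(m)}$ over its least common denominator, and let $H_m$ be the maximum of that denominator and the numerators.

At iteration $m$, each factor in a likelihood ratio is a quotient of positive integers not exceeding $CH_{m-1}$. The product of all these denominators over the batch, times a fixed integer, is a common denominator for $\hat\mu^{(m)}$. The coordinates of $\hat\mu^{(m)}$ are at most $C|\omega_m|(CH_{m-1})^{|\omega_m|}$. After enlarging $C$, we get $H_m\le(CH_{m-1})^{2|\omega_m|}$, and hence
$$
1+\log H_m\le C|\omega_m|\,(1+\log H_{m-1}).
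$$
By Lemma 2 and the strong law, almost surely on $\mathcal E$,
$$
\limsup m^{-1}\log(1+\log H_m)\le E\log(C|\omega_1^*|)<\infty.
$$
Since $\mu$ is rational, a nonzero $e_m$ has norm at least $1/(CH_m)$. The result follows. □

The second converse shows that, when every state is a design point, almost every chain has a finite exponent. Some arithmetic hypothesis is therefore needed in part (a).

**Proposition 2.** *Fix nonnegative rational scores with all $s_{i\Delta}>0$, and take $X=I$ and $D=(1,\dots,d)$. Let $\mathcal P$ be the set of $d\times d$ matrices with positive entries and all row sums below 1. For Lebesgue-almost every $P\in\mathcal P$, we have $\gamma_r>-\infty$ for all $r$. For such $P$ and any $0<\delta<\min_i\mu_i$, the limit in (b) is almost surely finite on $\mathcal E\setminus\mathcal T$.*

*Proof.* Fix $r$. Since $\|M_m\|^d\ge|\det M_m|$, it suffices to prove that $E\log^-|\det A_1|<\infty$ for almost every $P$, where $\log^-t=\max(0,-\log t)$.

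The set of batches is the same for all $P\in\mathcal P$. For a fixed batch,
$$
A(\omega)=I-\bar G(I-P),
$$
where the rows of $\bar G$ are the averages of $g(\mu,x)$. By Cramer's rule, the factors $\mu_i/(s_{ij}+\mu_j)$ occurring in $\bar G$ are quotients of finitely many fixed integer polynomials in the entries of $P$, with denominators positive on $\mathcal P$. Thus $\det A(\omega)=f_1(P)/f_2(P)$ for integer polynomials of degree at most $k$, where $1\le k\le C|\omega|$ and $0<f_2\le C^{|\omega|}$ on $\mathcal P$.

The polynomial $f_1$ is not zero. To see this, fix $P_0\in\mathcal P$ and let $P_t=(1-t)I+tP_0$. Then $(I-P_t)^{-1}=t^{-1}(I-P_0)^{-1}$, and the last matrix has positive entries. The ratios $\mu_i/\mu_j$, and with them $\bar G$, stay bounded as $t\downarrow0$. Hence $A(\omega)\to I$.

Put $N=d^2$. The inequality of Brudnyi and Ganzburg (1973) states that, for a real polynomial $f$ of degree at most $k$ and a set $\mathcal A\subset[0,1]^N$ of measure $|\mathcal A|>0$,
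$$
\max_{[0,1]^N}|f|\le(4N/|\mathcal A|)^k\sup_{\mathcal A}|f|.
$$
Our $f_1$ is nonzero at some point of the grid $\{0,1/k,\dots,1\}^N$, and there $|f_1|\ge k^{-k}$. So the part of the cube where $|f_1|\le e^{-t}$ has measure at most $4Nke^{-t/k}$. Integrating over $t>0$ gives
$$
\int_{\mathcal P}\log^-|\det A(\omega)|\,dP\le C|\omega|^2. \tag{9}
$$

Fix $P_0\in\mathcal P$, and choose $\eta>0$ so that $E\big[e^{\eta|\omega_1^*|}|\omega_1^*|^2\big]<\infty$ at $P_0$. On a small neighborhood of $P_0$, every $q_{ij}(\mu)$ is at most $e^\eta$ times its value at $P_0$. The probability of a batch $\omega$ is then at most $e^{\eta|\omega|}$ times its value at $P_0$. By (9) and Tonelli's theorem, $E\log^-|\det A_1|$ is integrable over this neighborhood. Countably many such neighborhoods cover $\mathcal P$.

Every $P\in\mathcal P$ is irreducible, so the last assertion follows from part (b). □

## 4. Examples

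Both examples can be worked by hand.

**Example 1.** Here the order of convergence depends on the parity of $r$. Take $d=1$, $p_{11}=1/3$, $s_{11}=0$ and $s_{1\Delta}=1$, so that $\mu=1$. Use $X=(1)$ and $0<\delta<1$. Then
$$
Y(h,x)=\Big(\frac{2+h}{3}\Big)^{\tau}h^{1-\tau},\qquad A(\omega)=1-\frac{2|\omega|}{3r},\qquad\kappa=\frac13.
$$
By part (c), $\gamma_r\le-\frac12\log(3r)<0$.

In fact $\Pr(\mathcal E)=1$ for every $r$. From any estimate, the next one lies in $[\delta,2]$ with probability at least $1/2$, by Markov's inequality. From that interval, all $r$ histories die at once with probability at least $2^{-r}$, and this divides the error by 3. Part (c) then shows that $\Pr(\mathcal E)$ is bounded away from zero over all initial estimates. The Markov property and Lévy's zero–one law give $\Pr(\mathcal E)=1$.

To exclude exact hits, take $\delta$ and $\hat\mu^{(0)}$ transcendental. For each batch, $\bar y$ is a nonconstant rational function of $h$ with rational coefficients. Every iterate is then transcendental, and none equals 1.

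If $r$ is odd, then $|A(\omega)|\ge1/(3r)$. By part (b), almost surely,
$$
m^{-1}\log|e_m|\to\gamma_r=E\log|A_1|\in\big[-\log(3r),\,-\tfrac12\log(3r)\big].
$$

If $r$ is even, then $\pi_r=\Pr\{|\omega_1^*|=3r/2\}>0$, and part (a) applies. Its constant is exact here. When $|\omega|=3r/2$, the arithmetic–geometric mean inequality gives
$$
\bar y\ge(1+e/3)^{3/2}(1+e)^{-1/2}=1+e^2/6+O(e^3).
$$
So for large $m$ we have $|e_m|\ge e_{m-1}^2/7$ when $I_m=1$. When $I_m=0$, (4) and (7) give $|e_m|\ge|e_{m-1}|/(6r)$. Thus $\ell_m\le(1+I_m)\ell_{m-1}+O(1)$, and almost surely
$$
m^{-1}\log\log(1/|e_m|)\to\pi_r\log2.
$$
For $r=2$ the limit is $(8/27)\log2$. Two replications give doubly exponential convergence, whereas three give only exponential convergence. Hence the divisibility condition in part (a) cannot be dropped, and the constant in (5) cannot be increased in general.

**Example 2.** The condition $\gamma_r<0$ does not ensure convergence from every start. Let state 1 move to each of the states 2, 3 and 4 with probability $1/3$ and score 0. Let each of those states die with probability 1 and score 1. Then $\mu=(1,1,1,1)^T$. Take $D=(1,4)$, $r=1$, $\delta=1/2$ and
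$$
X\beta=\big(\beta_1,\ \beta_2+6(\beta_1-\beta_2),\ \beta_2-6(\beta_1-\beta_2),\ \beta_2\big)^T.
$$

The history from state 4 always scores 1. For the history $1\to4\to\Delta$ we have $\xi(\mu,x)v=(v_2+v_3-2v_4)/3$, which vanishes on the range of $B$. Thus $A_2A_1=0$ with positive probability, and $\gamma_1=-\infty$.

Now suppose the current estimate is $h=\Psi((1+z,1)^T)$ with $t=6|z|\ge2$. Then $h_4=1$ and $\{h_2,h_3\}=\{1+t,1/2\}$. A history from state 1 through state $k$ scores $(h_2+h_3+h_4)/(3h_k)$. The three possible scores are
$$
\frac{5/2+t}{3}\ge\frac32,\qquad\frac{5/2+t}{3(1+t)}\le\frac12,\qquad\frac{2(5/2+t)}{3}\ge3.
$$
In each case the next value of $z$ satisfies $|z|\ge1/2$. The algorithm never leaves this region and does not converge.

## 5. Discussion

The earlier proofs control a second moment, and second moments do not detect the behavior in part (a). In Example 1 the linearized mean square error is multiplied by $1/(3r)$ at each step, for odd and even $r$ alike. The almost sure error behaves quite differently in the two cases. In general, part (c) shows that the mean square factor $\kappa/r$ bounds the Lyapunov exponent, and the example shows that the gap can be infinite.

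The doubly exponential rate is an asymptotic statement in exact arithmetic. We have given no useful bounds on $R$ or $r_0$. For a large chain $\pi_r$ may be so small that no squaring step is seen before rounding error takes over, so we do not claim a practical speedup for such problems.

Several questions remain. Part (c) gives the threshold for convergence from nearby starts in the irreducible case, but Example 2 shows that the threshold for convergence from all starts can be higher, and we have not characterized it. Proposition 2 concerns the model $X=I$, and we do not know a general criterion for $\gamma_r$ to be finite. Finally, Lemmas 3 and 5 use the discreteness of the histories. An exact rate on continuous state spaces would require a replacement for Lemma 5, and we would not expect part (a) to persist there.
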